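# Teaching a Learner That Has Spare Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Angluin and Kriķis, a teacher helps a learner find a program for a target function in an unknown programming system, the learner's "function box." We ask what can still be taught if arbitrary extra programs may be inserted into that box, and we give an exact answer. A class of primitive recursive boxes can be taught in this way if and only if one recursive function bounds their running times in terms of the teacher's. This is a converse to the teaching theorem of Angluin and Kriķis that assumes no reliability of the protocol. For arbitrary boxes the bound may also depend on finitely many of the learner's own programs, and each additional program gives more power. In both cases the learner can be made box-and-teacher-proof. For arbitrary boxes, however, no single box-and-teacher-proof learner suffices, whatever its teacher. We use this to settle a question left open by Angluin and Kriķis: learning that is both box-proof and teacher-proof cannot always be made box-and-teacher-proof.

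**Keywords:** teacher, function box, identification in the limit, complexity bound, reliable learning, robust learning

## 1. Introduction

Angluin and Kriķis (2003) study a teacher and a learner who have different programming systems, each accessible only as a black box. The teacher knows one of its own programs for a target function, and the learner must find one of its own. If the boxes are identical, the teacher can just send the number of its program, which is called *outright coding*. Angluin and Kriķis give a second method, in which the teacher converts its running times into deadlines for the learner. This works whenever the learner's box is slower than the teacher's by at most a known recursive amount.

The two methods respond differently to a change that ought to be harmless. Suppose we insert new programs among those the learner already has. The learner can still do everything it could do before, at the same speed, and the method of deadlines continues to work. Outright coding fails, because the programs have moved. Subtler coding schemes, in which a box carries a description of itself, can also fail, because a new program may carry a false description. This suggests the following question.

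> Which classes of function boxes can be taught by a protocol that is never harmed by giving the learner more programs?

We show that such a protocol can always be replaced by a system of deadlines.

- For primitive recursive boxes, the deadlines can be computed from the teacher's running times by a fixed recursive function (Theorems 3 and 4).
- For arbitrary boxes, they can be computed from the teacher's running times and the behavior of finitely many of the learner's own programs, which we call *helpers* (Theorem 1). No fixed number of helpers is enough (Theorem 2).

The closest earlier result is Theorem 3 of Angluin and Kriķis (2003). It derives a running-time bound when the learner's boxes are primitive recursive and the protocol is *box-proof*, meaning that it converges to a wrong answer on no box at all. Our Theorem 1 makes neither assumption. It also shows that tolerance of spare programs, which concerns only the boxes the protocol is meant for, yields a learner that is safe with every box and every teacher.

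For primitive recursive boxes, one learner can serve in all these protocols, with only the teacher changing. For arbitrary boxes we show that no box-and-teacher-proof learner can do so (Theorem 5). In their concluding section, Angluin and Kriķis ask whether safety against bad boxes and safety against bad teachers may be attainable in one protocol when safety against both at once is not. Theorem 6 shows that this happens.

Our requirement has two precedents. Goldman and Mathias (1996) prevent collusion by letting an adversary add examples to a teaching set. Our adversary adds programs to the hypothesis space. In inductive inference, Bārzdiņš conjectured that classes of functions that remain learnable under effective transformations are learnable by enumeration. Fulk (2011) refuted this, while Ott and Stephan (2002) proved a version in which one learner must handle all images under primitive recursive operators. Those results transform the targets and keep the programming system fixed. Here the targets are unchanged and may be all the partial recursive functions.

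Complexity characterizations of reliable inference go back to Blum and Blum (1975); see also Minicozzi (1976). Recently Papazov and Flammarion (2025) studied time bounds as information sufficient for learning all computable functions. Our main concern is when such bounds are necessary.

## 2. Preliminaries

We use the model of Angluin and Kriķis (2003), and refer to Rogers (1967) for recursion theory. We write $f'\supseteq f$ when the partial function $f'$ extends $f$. The constant function with value $c$ is $Z_c$. We fix a primitive recursive pairing bijection with $\langle n,a\rangle\ge n$. "Almost all" means all but finitely many.

### 2.1. Function boxes

A *function box* is a total recursive function $g:\mathbf N^3\to\mathbf N\cup\{?\}$. The *measure* $G_j(x)$ is the least $s$ with $g(j,x,s)\ne{?}$, and $g_j(x)=g(j,x,G_j(x))$. Both are undefined if there is no such $s$.

A *row* is a total recursive function $\mathbf N^2\to\mathbf N\cup\{?\}$, and row $j$ of $g$ is $g(j,\cdot,\cdot)$. Thus a row is the observable behavior of one program. A row is *trivial* if almost all its entries are ?, in which case it computes a finite function. The *instant row* for $Z_c$ has every entry equal to $c$.

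The *standard box* $\varphi$ is given by Turing machines: $\varphi(i,x,s)$ is the output of machine $i$ on $x$ if it halts within $s$ steps, and ? otherwise. Its measures are written $\Phi_i$. A box is *universal* if it computes every partial recursive function. It is *acceptable* if there is a total recursive $\rho$ with $g_{\rho(i)}=\varphi_i$ for all $i$. This is equivalent to the definition by a composition function.

For a total recursive $b$, the box $g$ is *$b$-related* to $g'$ if for each $i$ there is a $j$ with $g_j\supseteq g'_i$ and $G_j(x)\le b(x,G'_i(x))$ for almost all $x\in\mathrm{Dom}(g'_i)$.

### 2.2. Learners and teachers

A learner $L(g)$ and a teacher $T(g')$ are Turing machines with oracles $g$ and $g'$. Both read a *presentation* of a partial recursive target $f$, that is, a listing of its graph with pauses allowed. The teacher also receives an *answer* $i$ with $g'_i\supseteq f$. The learner may send a message at any time, and is then suspended until the teacher replies.

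The learner outputs conjectures. It *converges* to $j$ if from some point on its latest conjecture is $j$, and it converges *correctly* if also $g_j\supseteq f$.

We say $L(g)$ *learns $f$ from* $T(g')$ if $g'$ computes an extension of $f$ and the learner converges correctly for every presentation and answer. It *learns everything* from $T(g')$ if it learns every partial recursive function that has an extension in $g'$. For universal $g'$, these are all the partial recursive functions. The pair $(L,T)$ *teaches* a box $g$ from $g'$ if $L(g)$ learns everything from $T(g')$. It teaches a class if it teaches every member.

Three safety conditions forbid incorrect convergence, on every partial recursive target and every presentation.

1. $L$ and $T(g')$ are *box-proof* if the learner does not converge incorrectly with this teacher, for any answer and any box $g$.
2. $L(g)$ is *teacher-proof* if it does not converge incorrectly when its replies come from an arbitrary infinite sequence of messages.
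3. $L$ is *box-and-teacher-proof* if $L(g)$ is teacher-proof for every box $g$.

Angluin and Kriķis construct a box-and-teacher-proof learner $L^*$ and teachers $T_b^*$ such that, for universal $g'$, the pair $(L^*,T_b^*)$ teaches every box $b$-related to $g'$ (their Theorem 2). Conversely, if $L$ and $T(g')$ are box-proof, then the primitive recursive boxes to which they teach all partial recursive functions are $b$-related to $g'$ for a single $b$ (their Theorem 3).

## 3. Spare programs and helpers

A box $h$ *enlarges* $g$ if every row of $g$ is a row of $h$, in any position. For a class $\mathcal C$ of boxes, $\mathcal C^+$ denotes the class of all enlargements of its members. We want to know when $\mathcal C^+$ can be taught.

### 3.1. Deadlines computed with help

A *bounding functional* is an oracle machine $B$ that takes numbers $x,s$ and a finite list $u$ of rows, and always halts with a number $B(u;x,s)$. The machine is given the length of $u$ and oracle access to its rows. Since rows are recursive by definition, $B$ need only halt on recursive oracles.

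A box $g$ is *$B$-related* to $g'$ if for each $i$ there are an index $j$ and a finite list $u$ of rows of $g$ such that

1. $g_j\supseteq g'_i$, and
2. $G_j(x)\le B(u;x,G'_i(x))$ for almost all $x\in\mathrm{Dom}(g'_i)$.

The rows in $u$ are the *helpers*. If lists of length at most $q$ always suffice, $g$ is $B$-related to $g'$ *with $q$ helpers*. The case $q=0$ is $b$-relatedness. Any enlargement of a $B$-related box is $B$-related.

Let $T^\circ$ be the teacher that, when asked about an example $(x,y)$, replies with $G'_i(x)$. The following lemma adapts the algorithm $L^*$.

**Lemma 1.** *From a bounding functional $B$ one can effectively construct a box-and-teacher-proof learner $L_B$ such that $L_B(g)$ learns everything from $T^\circ(g')$ whenever $g$ is $B$-related to $g'$.*

**Proof:** The learner tries in turn all triples $(j,m,J)$, where $J$ is a finite list of indices. Let $u$ be the list of rows of $g$ named by $J$. The learner conjectures $j+1$ and then $j$, and reads the presentation from the beginning. For each example $(x,y)$ it consults the teacher, interprets the reply as a number $s$, and checks that
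$$G_j(x)\le\max\{m,B(u;x,s)\}\quad\text{and}\quad g_j(x)=y .$$
When a check fails, it goes to the next triple.

Every check terminates, whatever the box and the reply. Every new triple causes a change of conjecture. Hence the learner converges only if some triple passes all its checks, and then $g_j$ extends the target. So $L_B$ is box-and-teacher-proof.

If $g$ is $B$-related to $g'$ and the teacher is $T^\circ$, some triple does pass all its checks, with $m$ chosen to cover the finitely many exceptions. The learner therefore converges. □

### 3.2. An example

Merely rearranging the rows of a box does not defeat coding. For each $e$ with $\varphi_e$ total, form a box from the instant row for $Z_e$ and the rows of $\varphi$, replacing by ? all entries of the latter with $s\le\Phi_e(x)$. These boxes are acceptable and primitive recursive. Since $\Phi_e$ can exceed any given recursive function, they are not $b$-related to $\varphi$ for any one $b$.

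Yet they can all be taught from $\varphi$, with their rows in any order. The learner finds the only row that answers on input 0 at time 0, reads $e$, and follows Lemma 1 with the bound $\max\{s,\Phi_e(x)+1\}$. One spare row can mislead this learner. Theorem 3 will show that no other protocol can cope with the enlargements of these boxes.

## 4. What survives enlargement

**Theorem 1.** *Let $\mathcal C$ be any class of function boxes and $g'$ any function box. The following are equivalent.*

1. *Some pair teaches $\mathcal C^+$ from $g'$.*
2. *There is a bounding functional $B$ such that every box in $\mathcal C$ is $B$-related to $g'$.*
3. *Some pair with a box-and-teacher-proof learner teaches $\mathcal C^+$ from $g'$.*

The difficulty is that (1) says nothing about boxes outside $\mathcal C^+$, whereas $B$ must halt on all rows. We therefore fix one member $r$ of $\mathcal C$ as a *reserve*, and never run the protocol on an untrusted box $g$ directly. We run it on a decoy that contains a copy of $r$. Whenever the learner changes its mind, we abandon that copy, admit one more row of $g$, and start a new copy of $r$ beyond the current conjecture. If the learner converges, the decoy enlarges $r$, so the answer is correct. If it does not converge, the decoy enlarges $g$.

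To make this precise, let $M$ be an oracle machine that outputs conjectures. A halted machine is regarded as idling forever. Call a step *unsettled* if after it $M$ has no conjecture, or if in it $M$ makes its first conjecture or changes its conjecture. Then $M$ converges exactly when it has finitely many unsettled steps.

By inserting idle steps, we arrange that step $n$ queries only entries whose three arguments are less than $n$, and that any conjecture held after step $n$ is less than $n$. In particular, step 0 is unsettled.

Given boxes $r$ and $g$, we define the decoy $h=D(M,r,g)$ together with the run of $M^h$. Angluin and Kriķis use a simultaneous construction of this kind in the Appendix of their paper. The *level* of an entry $(j,x,s)$ is $\max\{j,x,s\}$. For an entry of level $\ell$, put
$$
h(\langle n,a\rangle,x,s)=
\begin{cases}
g(k,x,s) & \text{if } a=0,\ \text{step } n \text{ is unsettled, and exactly } k \text{ earlier steps are unsettled},\\
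r(a-1,x,s) & \text{if } a>0 \text{ and } n \text{ is the last unsettled step among } 0,\dots,\ell,\\
? & \text{otherwise.}
\end{cases}
$$
For a finite list $u$ of rows, let $\bar u$ be the box consisting of $u$ followed by rows whose entries are all ?.

**Lemma 2.** *The decoy $h=D(M,r,g)$ is a function box, computable uniformly from $M$ and oracles for $r$ and $g$. It is primitive recursive if $r$ and $g$ are. Moreover:*

1. *If $M^h$ does not converge, then $h$ enlarges $g$.*
2. *If $M^h$ converges to $j$, then $h$ enlarges $r$, row $j$ of $h$ is trivial or is a row of $g$, and $h=D(M,r,\bar u)$ for some finite list $u$ of rows of $g$.*

**Proof:** We have $n\le\ell$, and steps $0,\dots,\ell$ query only entries of level less than $\ell$. So the definition is a course-of-values recursion on the level, and each stage involves a bounded simulation of $M$. This gives the first two assertions.

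If there are infinitely many unsettled steps, every row of $g$ appears among the rows $\langle n,0\rangle$. This proves (1).

Otherwise let $n$ be the last unsettled step. The rows $\langle n,a\rangle$ with $a>0$ form a complete copy of $r$. Every row $\langle n',a\rangle$ with $a>0$ and $n'\ne n$ is trivial, because its entries of level at least $n$ are ?. Every row $\langle n',0\rangle$ is trivial or is a row of $g$. The final conjecture $j$ is already held after step $n$, so $j<n\le\langle n,a\rangle$ for all $a$. Thus $j$ lies outside the complete copy of $r$.

Finally, if there are $k$ unsettled steps in all, the construction reads only the first $k$ rows of $g$. We take these as $u$. □

We now extract the deadlines. The device of waiting until a program halts or the learner changes its mind comes from the proof of Theorem 3 of Angluin and Kriķis. There, box-proofness guarantees that the wait ends. Here the reserve does.

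**Lemma 3.** *From programs for $L$, $T$, $g'$ and $r$ one can effectively construct an oracle machine $B$ with the following properties.*

1. *Suppose $(L,T)$ teaches every enlargement of $r$ from $g'$. Then $B$ is a bounding functional, and every box $g$ all of whose enlargements are taught by $(L,T)$ from $g'$ is $B$-related to $g'$.*
2. *The same holds if $r$, $g$, their enlargements, and the rows on which $B$ must halt are all restricted to be primitive recursive.*

**Proof:** Let $M_i^h$ simulate $L(h)$ and $T(g')$ with answer $i$ and a presentation of $g'_i$ generated by dovetailing. It copies the learner's conjectures, with idle steps inserted as above.

For a list $u$ of rows and $x\in\mathrm{Dom}(g'_i)$, let $h=D(M_i,r,\bar u)$. Define $d(i,u,x)$ to be the least $z$ such that either

- step $x+z+1$ of $M_i^h$ is unsettled, or
- $M_i^h$ holds a conjecture $j$ after step $x$, and $h(j,x,z)\ne{?}$.

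Such a $z$ exists. If the first alternative never occurs, then $M_i^h$ converges to the conjecture $j$ held after step $x$. By Lemma 2, $h$ enlarges $r$, so $h_j\supseteq g'_i$. Thus $h_j(x)$ is defined, and the second alternative occurs. It follows that
$$B(u;x,s)=\max\{d(i,u,x): i\le x \text{ and } G'_i(x)\le s\},$$
with $\max\emptyset=0$, is a bounding functional.

Now suppose that all enlargements of $g$ are taught, and fix $i$. Since $g$ enlarges itself, it computes an extension of $g'_i$. If $g'_i$ has finite domain, nothing more is required, so assume its domain is infinite.

Let $h=D(M_i,r,g)$. If $M_i^h$ did not converge, $h$ would be an enlargement of $g$ that is not taught. Hence $M_i^h$ converges to some $j$. Then $h$ enlarges $r$, so $h_j\supseteq g'_i$. Row $j$ of $h$ is therefore not trivial, and must be a row of $g$.

Choose a list $u$ of rows of $g$ with $h=D(M_i,r,\bar u)$. Let $x\in\mathrm{Dom}(g'_i)$ exceed both $i$ and the last unsettled step. Then the first alternative never occurs, so
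$$H_j(x)=d(i,u,x)\le B(u;x,G'_i(x)).$$
This proves (1). Under the restrictions in (2), every decoy used above is primitive recursive by Lemma 2, so the same argument applies. □

**Proof of Theorem 1:** We may assume that $\mathcal C$ is nonempty. Lemma 3, with any $r\in\mathcal C$, shows that (1) implies (2). Enlargement preserves $B$-relatedness, so Lemma 1 shows that (2) implies (3). Clearly (3) implies (1). □

The proof uses only enlargements in which almost all the added rows are trivial. It also places the rows of the enlarged box at computable positions. Hence, if the members of $\mathcal C$ are acceptable, it is enough to assume (1) for acceptable enlargements.

We next show that helpers are needed, and that their number matters.

**Theorem 2.** *For every $q\ge0$ there is a class $\mathcal C_q$ of acceptable boxes that are all $B$-related to $\varphi$ with $q+1$ helpers for some bounding functional $B$, but are not all $B'$-related to $\varphi$ with $q$ helpers for any bounding functional $B'$.*

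**Proof:** Given total recursive $v_0,\dots,v_q$ with positive values, let
$$\tau(x)=\max\{v_a(y):a\le q,\ y\le x\}.$$
Define $g(a,x,s)=v_a(x)$ for $a\le q$. Define $g(q+1+i,x,s)$ to be $\varphi(i,x,s)$ if $s\ge\tau(x)$, and ? otherwise. Let $\mathcal C_q$ consist of all such boxes. They are acceptable. The deadline $\max\{s,\tau(x)\}$ can be computed from the first $q+1$ rows, and reading ? as 0 makes this computation a bounding functional.

Given $B'$, we construct the $v_a$ in stages. Fix $i_0$ with $\varphi_{i_0}=Z_0$. Let $J_0,J_1,\dots$ be an effective sequence in which each list of at most $q$ indices occurs infinitely often. At the start of stage $n$, the $v_a$ are defined below some $x_n$, with $x_0=0$. This determines $g$ on inputs below $x_n$.

Extend $g$ provisionally to inputs $y\ge x_n$ by giving rows $0,\dots,q$ the value 1 and all other rows the value ?. Compute
$$z=B'(u;x_n,\Phi_{i_0}(x_n)),$$
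where $u$ consists of the provisional rows named by $J_n$. These rows are recursive, so the computation halts. Let $w$ exceed $x_n$, $z$, and every argument queried. Choose $a\le q$ that does not occur in $J_n$, and set $v_a(x_n)=w$. Set all other values of $v_0,\dots,v_q$ on $[x_n,w)$ to 1, and let $x_{n+1}=w$.

The final box gives the same answers to these queries. Indeed, row $a$ was not queried, and for $y\ge x_n$ and $s<w$ the rows beyond $q$ still have the value ?. But every program $j$ for $Z_0$ lies beyond row $q$, so $G_j(x_n)\ge w>z$. Thus each list of at most $q$ helpers gives too small a deadline infinitely often. □

Taking $q=0$ and applying Lemma 1, we see that Theorem 3 of Angluin and Kriķis becomes false if its restriction to primitive recursive boxes is dropped.

The helpers just constructed produce very large outputs very quickly. Call a class *output-bounded* if there is a total recursive $\beta$ such that every numerical entry $g(j,x,s)$ of every member is at most $\beta(x,s)$. For such classes, helpers are unnecessary if the spare programs may be noncomputable.

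**Corollary 1.** *Let $\mathcal C$ be output-bounded. Suppose one pair teaches from $g'$ every enlargement of a member of $\mathcal C$, including enlargements that are not recursive. Then all members of $\mathcal C$ are $b$-related to $g'$ for one total recursive $b$.*

**Proof:** The proof of Lemma 3 now shows that $B$ halts on all finite lists of oracles, recursive or not. Fix $x$, $s$ and a length $k$. The computations of $B$ on lists of $k$ oracles bounded by $\beta$ form a computable tree with computably bounded branching and no infinite path. By König's lemma the tree is finite, so we can compute its largest output. Let $b(x,s)$ be the maximum of these outputs for $k\le x$. For any list $u$ of rows from a member of $\mathcal C$, we have $B(u;x,s)\le b(x,s)$ once $x$ is at least the length of $u$. □

## 5. Primitive recursive boxes

A learner with a primitive recursive box can identify in the limit a program for the whole box. A protocol that need only handle primitive recursive enlargements might hope to use this program to recognize the spare rows. Because the decoy is itself primitive recursive, this gives no advantage.

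**Theorem 3.** *Let $\mathcal C$ be a class of primitive recursive boxes and $g'$ any box. Some pair teaches all primitive recursive members of $\mathcal C^+$ from $g'$ if and only if there is a total recursive $b$ such that every member of $\mathcal C$ is $b$-related to $g'$.*

**Proof:** Sufficiency follows from Lemma 1. For necessity, we may assume that $\mathcal C$ is nonempty. Take $r\in\mathcal C$ and let $B$ be given by Lemma 3(2). Let $u^0,u^1,\dots$ effectively enumerate all finite lists of primitive recursive rows, and put
$$b(x,s)=\max_{n\le x}B(u^n;x,s).$$
This function is total recursive. Any list of helpers from a member of $\mathcal C$ is some $u^n$, and $B(u^n;x,s)\le b(x,s)$ for $x\ge n$. □

**Corollary 2.** *Let $g'$ be universal. If the class of primitive recursive boxes taught by $(L,T)$ from $g'$ is closed under primitive recursive enlargement, then for some $b$ the pair $(L^*,T_b^*)$ teaches that whole class from $g'$.*

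**Proof:** Apply Theorem 3, followed by Theorem 2 of Angluin and Kriķis. □

The pair $(L^*,T^*_b)$ does not depend on the teacher's box. We can also give a converse in which both boxes vary. Its first hypothesis asks the protocol to succeed on identical boxes, as outright coding does.

**Theorem 4.** *Let $R$ be a set of pairs $(g,g')$ of primitive recursive boxes such that*

1. *$(g',g')\in R$ for every primitive recursive box $g'$, and*
2. *if $(g,g')\in R$ and $h$ is a primitive recursive enlargement of $g$, then $(h,g')\in R$.*

*There is a pair $(L,T)$ that teaches $g$ from $g'$ for all $(g,g')\in R$ if and only if there is a total recursive $b$ such that $g$ is $b$-related to $g'$ for all $(g,g')\in R$.*

**Proof:** Sufficiency again follows from Lemma 1. For necessity, let $g^0,g^1,\dots$ effectively enumerate the primitive recursive boxes. By (1) and (2), Lemma 3(2) applies with $g^k$ as both the teacher's box and the reserve. It gives a machine $B_k$, effectively in $k$. With $u^n$ as before, the function
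$$b(x,s)=\max_{k,n\le x}B_k(u^n;x,s)$$
is total recursive. If $(g,g^k)\in R$, then (2) and Lemma 3 show that $g$ is $B_k$-related to $g^k$. Hence $g$ is $b$-related to $g^k$. □

## 6. Is one learner enough?

In Corollary 2 the learner is always $L^*$, and the teacher computes the deadlines. In Theorem 1 the functional $B$ is built into the learner. A teacher could instead send a program for $B$, but a dishonest teacher might send one that never halts, leaving the learner with a wrong conjecture forever. We therefore ask the following.

> Is there a box-and-teacher-proof learner that, with a suitable teacher, can replace every $L_B$?

We show that there is not. The idea is to store all the teacher's possible replies in one row of the learner's box. With that row as a helper, one can calculate how long the given learner will wait, and then wait longer.

### 6.1. A box that contains the teacher's replies

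Call $e$ *safe* if the $e$th learner is box-and-teacher-proof. The *label* of a box $g$ is the entry $g(0,0,0)$. In this subsection $Z_c$ is always presented in the order $(0,c),(1,c),\dots$.

The *record* of a learner at a given moment is the pair $(\alpha,n)$, where $\alpha$ is the finite table of oracle answers it has received and $n$ is the number of steps it has taken. We code records and messages as numbers. A *script* is a total recursive function $v$. To run a learner with script $v$, we answer each of its messages with the value of $v$ on its current record.

We also fix some rows that will be needed in Section 6.2. Let $\nu(i,x,s)=\varphi(i,x,s)$ if two different numbers occur among $\varphi(i,0,s),\dots,\varphi(i,s,s)$, and let $\nu(i,x,s)={?}$ otherwise. Thus $\nu_i=\varphi_i$ if $\varphi_i$ takes at least two values, and $\nu_i$ is empty otherwise.

Given a safe $e$, a number $c$ and a script $v$, we define a box $E(e,c,v)$ and an increasing function $\tau=\tau_{e,c,v}$. The box has the following rows, in a fixed effective arrangement.

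- Row 0 answers at every time $s$. Its value is $e$ on input 0, $e+c+1$ on input 1, and $v(x)$ on input $x+2$.
- The *free rows* are the rows of $\nu$ and the instant rows for $Z_d$ with $d\ne c$.
- The *delayed rows* are the rows of $\varphi$ and the instant row for $Z_c$, with every entry having $s<\tau(x)$ replaced by ?.

We define $\tau$ by forcing mind changes, in the manner of Gold (1967). Suppose $\tau$ is known below $x$, and form the provisional box in which $\tau(y)=\infty$ for $y\ge x$. This box is recursive, and none of its rows computes $Z_c$. Run learner $e$ on it with target $Z_c$ and script $v$. Since $e$ is safe, the learner does not converge, so we eventually see $x+1$ unsettled steps. Let $\tau(x)$ be the least number exceeding all earlier values of $\tau$ and all time arguments queried in this run.

**Lemma 4.** *Let $e$ be safe.*

1. *The box $E(e,c,v)$ is acceptable and has label $e$. Learner $e$, run on it with target $Z_c$ and script $v$, does not converge.*
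2. *There is a bounding functional $B_e$, with a program computable from $e$, such that always $B_e(u;x,s)\ge s$, and $B_e(u;x,s)=\max\{s,\tau_{e,c,v}(x)\}$ when $u$ consists of row 0 of $E(e,c,v)$.*

**Proof:** The function $\tau$ is total recursive, so the delayed copy of $\varphi$ makes the box acceptable. The final box agrees with the provisional one on all queries made in defining $\tau(x)$. Hence the run on the final box has at least $x+1$ unsettled steps, for every $x$. This proves (1).

For (2), put $B_e(u;x,s)=s$ if $u$ is empty. Otherwise decode $c$ and $v$ from the entries at time 0 of the first row of $u$, using 0 wherever an entry is unsuitable. Output $\max\{s,\tau_{e,c,v}(x)\}$. Every row decodes to a total recursive $v$, so this computation halts. □

A teacher that sometimes fails to reply cannot be stored as a script, and we treat it separately. Let $F$ be a box that effectively lists the rows of $\varphi$, the rows of $\nu$, and all the instant rows. Let $\mathcal F_e$ be the class of boxes with label $e$ that consist of finitely many trivial rows followed by $F$. These boxes are acceptable.

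**Lemma 5.** *Let $L$ be the learner with safe index $e$, let $T$ be a teacher, and suppose $g'_i=Z_c$. From $e,c,i$ and programs for $T$ and $g'$, one can compute an index of a partial recursive function $v$ such that:*

1. *if $v$ is total, $L(E(e,c,v))$ does not learn $Z_c$ from $T(g')$;*
2. *if $v$ is not total, there is $g\in\mathcal F_e$ such that $L(g)$ does not learn $Z_c$ from $T(g')$.*

**Proof:** We compute $v(\alpha,n)$ as follows. If $\alpha$ specifies a label other than $e$, output 0. Otherwise simulate $L$ and $T(g')$ with target $Z_c$ and answer $i$ for $n$ steps of the learner, answering the learner's oracle queries from $\alpha$. If a query falls outside $\alpha$, or the learner does not send a message at its $n$th step, output 0. Otherwise continue the teacher's computation and output its reply. This procedure diverges only if the teacher fails to reply at some point.

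If $v$ is total, induction on the number of messages shows that the run on $E(e,c,v)$ with $T(g')$ is the run with script $v$. By Lemma 4 it does not converge.

Suppose $v(\alpha,n)$ is undefined. Then $\alpha$ is consistent with label $e$, and on every box agreeing with $\alpha$ the learner makes the same finite computation and is then suspended forever. Choose $N>0$ greater than its last conjecture, if any, and greater than every row index in $\alpha$. Form $N$ trivial rows that agree with $\alpha$ and have label $e$, and follow them by $F$. On this box the learner either makes no conjecture or converges to a trivial row. □

**Theorem 5.** *For every box-and-teacher-proof learner $L$ there is a class $\mathcal C$ of acceptable boxes such that:*

1. *some pair with a box-and-teacher-proof learner teaches $\mathcal C^+$ from $\varphi$;*
2. *there are no teacher $T$ and box $g'$ such that $L(g)$ learns $Z_0$ from $T(g')$ for all $g\in\mathcal C$.*

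**Proof:** Let $e$ be an index of $L$. Let $\mathcal C$ consist of $\mathcal F_e$ and the boxes $E(e,0,v)$ for all scripts $v$. By Lemma 4, every member is $B_e$-related to $\varphi$ with one helper, so Theorem 1 gives (1). Lemma 5 gives (2). □

### 6.2. Separating the safety conditions

We now answer the question of Angluin and Kriķis mentioned in the introduction. The plan is to give both the learner's and the teacher's boxes safe labels. If the labels agree and at least one party is honest, the common label $e$ is safe and the learner may use $B_e$.

Every teacher must also be able to teach the learners whose labels differ from its own. For this we need a universal box whose programs for constant functions are slow. Programming systems in which simple classes are hard to learn have been studied by Freivalds, Kinber and Wiehagen (1982), among others. We give a direct construction.

**Lemma 6.** *There is a universal box $\psi$ with the following properties.*

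1. *Each row of $\psi$ is a row of $\nu$ or computes a restriction of a constant function.*
2. *If $\varphi_c$ is total and $\psi_j$ is a restriction of $Z_c$ with infinite domain, then $\Psi_j(x)\ge\varphi_c(x)$ for all $x\in\mathrm{Dom}(\psi_j)$.*

**Proof:** The box has three kinds of rows. The first are those of $\nu$. For each $(i,c)$ there is a row of the second kind, whose entry at $(x,s)$ is $c$ if $\varphi(i,x,s)=c$ and $\varphi(c,x,s)$ is a number at most $s$. For each $(i,c,n)$ there is a row of the third kind, whose entry at $(x,s)$ is $c$ if $\varphi(i,x,s)=c$ and $\varphi(c,n,x)={?}$. All remaining entries are ?. Property (1) is immediate.

If $\varphi_i$ takes at least two values, it is computed by a row of the first kind. Otherwise $\varphi_i\subseteq Z_c$ for some $c$. It is then computed by row $(i,c)$ if $\varphi_c$ is total, and by row $(i,c,n)$ if $\varphi_c(n)$ is undefined. So $\psi$ is universal.

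If $\varphi_c$ is total, every row $(i,c,n)$ has finite domain. An infinite restriction of $Z_c$ can then be computed only by a row $(i,c)$, and such a row satisfies (2). □

**Theorem 6.** *There are a class $\mathcal C$ of acceptable boxes, a class $\mathcal C'$ of universal boxes, and a pair $(\hat L,\hat T)$ such that:*

1. *$\hat L(g)$ learns all partial recursive functions from $\hat T(g')$, for all $g\in\mathcal C$ and $g'\in\mathcal C'$;*
2. *$\hat L$ and $\hat T(g')$ are box-proof for every $g'\in\mathcal C'$, and $\hat L(g)$ is teacher-proof for every $g\in\mathcal C$;*
3. *there is no pair $(L,T)$ with $L$ box-and-teacher-proof such that $L(g)$ learns all constant functions from $T(g')$ for all $g\in\mathcal C$ and $g'\in\mathcal C'$.*

**Proof:** Let $K(e,c)$ be the following universal box. Row 0 contains the label $e$ and has ? elsewhere. Row 1 is the instant row for $Z_c$. The remaining rows are those of $\psi$.

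Consider a pair $(e,T)$, where $e$ is safe and $T$ is a teacher. For each $c$, let $v_c$ be given by Lemma 5 with $g'=K(e,c)$ and $i=1$. The procedure for $\tau_{e,c,v_c}(x)$ defines a partial recursive function of $c$ and $x$, whether or not $v_c$ is total. By the recursion theorem there are infinitely many $c$ such that
$$\varphi_c=\tau_{e,c,v_c}.$$
There are countably many pairs $(e,T)$, so we may assign such a $c$ to each, with different pairs receiving different values.

For each pair and its assigned $c$, put $K(e,c)$ into $\mathcal C'$. If $v_c$ is total, put $E(e,c,v_c)$ into $\mathcal C$. Otherwise put into $\mathcal C$ the member of $\mathcal F_e$ supplied by Lemma 5. That lemma now gives (3).

The learner $\hat L$ first asks for the teacher's label. The teacher $\hat T$ sends it, and afterwards behaves as $T^\circ$. If the reply is a number $e$ equal to the learner's own label, $\hat L$ runs the algorithm of Lemma 1 with the program for $B_e$. Otherwise it runs that algorithm with the bound $B(u;x,s)=s$.

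All boxes in $\mathcal C$ and $\mathcal C'$ have safe labels. Suppose that the learner's box is in $\mathcal C$, or that its teacher is $\hat T(g')$ with $g'\in\mathcal C'$. Then it uses $B_e$ only for a safe $e$, so it always uses a bounding functional. The teacher $\hat T$ replies to every request, so Lemma 1 gives (2).

It remains to prove (1). Take $g\in\mathcal C$, arising from a pair $(e,T)$ with assigned value $c$, and take $g'=K(e',c')\in\mathcal C'$. The functional chosen by $\hat L$ is always at least $s$. By Lemma 1, it suffices to find, for each row of $g'$, a row of $g$ that extends its function and almost always meets the deadline.

Rows of $g'$ with finite domain present no difficulty, since $g$ is universal. Rows of $\nu$ occur unchanged in $g$. Every other row of $g'$ computes an infinite restriction of some $Z_d$. The box $g$ has an instant row for $Z_d$, unless $d=c$ and $g=E(e,c,v_c)$.

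In this last case $\varphi_c=\tau_{e,c,v_c}$ is total, and $g$ has a row for $Z_c$ with measure exactly $\varphi_c$. If the teacher's row belongs to $\psi$, Lemma 6 shows that the learner's row is at least as fast. Otherwise the teacher's row is row 1, so $c'=c$. Since the assigned values are distinct, $e'=e$. The labels agree, $\hat L$ uses $B_e$, and with row 0 of $g$ as helper the deadline is at least $\tau_{e,c,v_c}(x)$. This proves (1). □

## 7. Discussion

Angluin and Kriķis offered running-time bounds as one way to teach without outright coding. Our results show that, once spare programs must be harmless, such bounds can teach every class of boxes that any protocol can. For primitive recursive boxes their original protocol suffices. For arbitrary boxes one further resource is needed: some of the learner's programs may tell it how long to wait for others.

Helpers also account for the negative results of Section 6. A deadline that depends only on the teacher's box can be computed by the teacher and sent as a number, and a false number cannot cause incorrect convergence. A deadline that depends on the learner's box may require a computation whose termination someone must vouch for. In Theorem 6 either an honest teacher or an honest box can do this, but no protocol can do without both.

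Several questions remain. The functional in Lemma 3 is found by unbounded search, and we have no useful estimate of its growth. It would be interesting to know whether an efficient protocol that tolerates spare programs must yield efficient deadlines. Our proof also depends on convergence to a single index, and so does not cover learners that may move forever among correct programs. Finally, an enlargement may make infinitely many additions. One could ask what can be taught when the learner receives only a bounded number of spare programs.
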